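# A Short Proof of Valid Stopping in Generator–Verifier Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegazy, Jordan and Dieuleveut (2026) control the false discovery rate of a stopped generator–verifier loop by calibrating an online testing rule with robust-core conformal risk control. Their proof lifts the loss to sets of parameters and analyzes a branching search over all possible test losses. We show that the calibrated parameter has a closed form, because two particular test losses suffice to decide it. The formula shows that the rule either abstains or returns exactly the threshold one would choose with the test labels known. The full theorem then follows from one averaging identity. As a by-product, the search, whose stated worst-case cost is exponential, reduces to a single pass over the grid.

## 1 Introduction

In a generator–verifier loop, a model revises its proposals in response to an inexpensive score that only approximates correctness. The revisions can exploit errors in that score, so a rule for stopping the loop needs a guarantee that survives adaptivity. Hegazy, Jordan and Dieuleveut (2026), henceforth HJD, give such a guarantee in their main result, Theorem 5. They convert scores into $e$-values, run online $e$-BH with an inflated spending schedule, and choose the inflation factor from labeled runs. The false discovery rate (FDR) at stopping is then at most $\alpha$, whatever the dependence inside a run.

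The obstacle is that the loss is not monotone in the inflation factor, so classical conformal risk control (CRC) does not apply. HJD replace the factor by a set of factors, on which the worst-case loss is monotone. They bound the risk of a greedily selected set and intersect these sets over all possible test losses (their Theorem 4). They then use an invariant on attainable loss maxima to prove that a tree search finds the largest point of the intersection (their Lemma 1). We show that only one point of the grid ever matters.

**Contributions.** First, we evaluate the robust-core choice in closed form (Lemma 1). Second, we deduce Theorem 5 of HJD for the same procedure, under the same hypotheses and with the same bound (Theorem 1). The argument needs no risk bound for sets and no description of the reachable search states, and it invokes no outside result. Third, we check directly that the tree search returns our formula (Proposition 1), so the proof covers both of HJD's descriptions of the rule. The final averaging step is classical and appears in their proof too. The simplification lies in the deterministic argument before it.

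**Outline.** Section 2 defines the procedure, and Section 3 discusses earlier work. Section 4 derives the closed form, and Section 5 states the FDR guarantee. Appendix A contains the two remaining proofs.

## 2 Setting and Overview

A *run* has $T$ rounds. Round $t$ produces a proposal, verifier feedback, a score, and a label $Y_t\in\{0,1\}$ that equals $1$ when the proposal is correct. The law of a run is arbitrary. We have a labeled dataset $\mathcal B^{\mathrm e}$, labeled calibration runs $\mathrm{Run}_1,\dots,\mathrm{Run}_n$, and a test run $\mathrm{Run}_{n+1}$ whose labels are hidden. Fix a level $\alpha\in(0,1)$, a target count $\kappa\ge1$, and a finite grid $\Lambda\subset(0,\infty)$. Throughout, $\max\varnothing=0$.

**Accepted sets and losses.** At round $t$ of a run, a statistic $\widehat E_t\ge0$ is computed from $\mathcal B^{\mathrm e}$ and the scores of that run so far, by a measurable rule common to all runs. HJD use an index-betting $e$-value, based on Koning (2023), but its form plays no role here. Given weights $\gamma_t\ge0$ summing to one and a scale $\lambda\ge0$, online $e$-BH accepts

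$$
R_t(\lambda)=\{s\le t:\ \alpha\lambda\gamma_s\,k_t(\lambda)\,\widehat E_s\ge1\}.
$$

Here $k_t(\lambda)$ is the largest $k\in\{0,\dots,t\}$ such that $\alpha\lambda\gamma_s k\widehat E_s\ge1$ for at least $k$ indices $s\le t$. Put

$$
\mathrm{FDP}(R)=\frac{|\{s\in R:Y_s=0\}|}{|R|\vee1},
\qquad
\tau_\kappa(\lambda)=\inf\{t:|R_t(\lambda)|\ge\kappa\}\wedge T.
$$

The loss of the run is

$$
\ell(\lambda)=\max_{1\le t\le\tau_\kappa(\lambda)}\mathrm{FDP}(R_t(\lambda)). \tag{1}
$$

Write $\ell_i$ for the loss of $\mathrm{Run}_i$. It takes values in $[0,1]$, satisfies $\ell_i(0)=0$, and is the same function of $(\mathcal B^{\mathrm e},\mathrm{Run}_i)$ for every $i$. We abbreviate the calibration total and the budget by

$$
A(\lambda)=\sum_{i=1}^n\ell_i(\lambda),\qquad b=(n+1)\alpha .
$$

**The robust-core choice.** We recall the definition from Sections 5.2 and 6.2 of HJD. A *completion* is any function $w:\Lambda\to[0,1]$, regarded as a possible value of $\ell_{n+1}$. Given $w$, start from $C=\varnothing$, visit the grid in decreasing order, and add the current point $\lambda$ to $C$ if

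$$
\sum_{i=1}^n\ \max_{\nu\in C\cup\{\lambda\}}\ell_i(\nu)\;+\max_{\nu\in C\cup\{\lambda\}}w(\nu)\ \le\ b. \tag{2}
$$

Let $G(w)$ be the set obtained at the end of this scan. The robust core is the intersection of these sets, and the deployed scale is

$$
\widehat\lambda_{\mathrm{core}}=\max\bigcap_{w\in[0,1]^\Lambda}G(w). \tag{3}
$$

An empty core gives the scale $0$, which accepts nothing.

**Idea of the proof.** Consider the largest grid point whose calibration total is within budget. If it leaves room for one more unit of loss, then it remains the largest point within budget when the test loss is added. If it leaves less room, the core is empty. Thus the rule acts only when the test labels could not have changed its choice.

## 3 Related Work

**Stopping generator–verifier loops.** The procedure and the theorem studied here are due to HJD, and theirs is the only earlier proof we know. Online $e$-BH is due to Fischer, Xu and Ramdas (2024). Its own FDR guarantee concerns the scale $\lambda=1$ and is needed in neither proof of the calibrated result. Cho and Sun (2026) study always-valid release decisions for related workflows.

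**Oracle thresholds.** Angelopoulos et al. (2024, Theorem 1) prove the validity of CRC by comparing it with a threshold computed from all $n+1$ losses and then averaging by exchangeability. We take both devices from them. Their comparison is an inequality between thresholds, which monotonicity turns into an inequality between losses. Ours is an equality unless the rule abstains, so monotonicity is unnecessary. Bai and Ramdas (2026, Lemma 3.1) show that a leave-one-out form of this averaging characterizes valid symmetric rules.

**Non-monotone losses.** Angelopoulos (2026) bounds the risk of a rule through its stability relative to a full-data reference rule. In that terminology, our argument shows that the robust-core choice is $0$-stable relative to the classical oracle threshold. Prinster et al. (2026) obtain bounds from Lipschitz continuity and replace-one stability. Aldirawi, Li and Guo (2026) show that the worst-case excess risk of classical CRC on a grid has order $\sqrt{\log|\Lambda|/n}$. To our knowledge, the closed form below has not been observed before.

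## 4 The Robust-Core Choice in Closed Form

Although (3) ranges over infinitely many completions, two of them are enough to witness an empty core.

**Lemma 1 (Closed form).** *Let $\mu=\max\{\lambda\in\Lambda:A(\lambda)\le b\}$. Then*

$$
\widehat\lambda_{\mathrm{core}}=
\begin{cases}
\mu, & A(\mu)+1\le b,\\
0, & \text{otherwise.}
\end{cases} \tag{4}
$$

*Proof.* The left side of (2) is at least $A(\lambda)$, so no scan admits a point above $\mu$. This settles the case $\mu=0$. If $\mu>0$, every scan reaches $\mu$ with $C=\varnothing$, and admits it exactly when $A(\mu)+w(\mu)\le b$. When $A(\mu)+1\le b$, every scan does so, and $\widehat\lambda_{\mathrm{core}}=\mu$.

Suppose instead that $A(\mu)+1>b$. The completion $w\equiv1$ rejects $\mu$. The completion $w(\lambda)=\mathbf 1\{\lambda\ne\mu\}$ admits $\mu$ and nothing else, since at every later point the left side of (2) is at least $A(\mu)+1$. These two scans give disjoint sets, so the core is empty. ∎

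### 4.1 The tree search

HJD compute their scale with their Algorithm 2. It maintains a frontier of states $(M,[a,a'])$ with $M\in[0,1]^n$, starting from the single state $(0,[0,0])$. At each grid point $\lambda$, in decreasing order, it forms for each state

$$
M_i'=\max\{M_i,\ell_i(\lambda)\},\qquad \Theta=b-\sum_{i=1}^n M_i'.
$$

The next frontier receives $(M',[a,\min\{1,\Theta\}])$ if $a\le\Theta$, and it receives the unchanged state if $\Theta<1$. Duplicates are merged. The search returns the first $\lambda$ at which no state has $\Theta<1$, or $0$ if there is no such point.

**Proposition 1 (Output of the search).** *The tree search returns the value in (4).*

The search is therefore decided at $\mu$, while its frontier still has one state. It can be replaced by (4), which takes $O(n|\Lambda|)$ arithmetic operations.

### 4.2 Comparison with classical CRC

Classical CRC selects $\max\{\lambda\in\Lambda:A(\lambda)+1\le b\}$. By (4), the robust-core rule returns this value when it equals $\mu$, and abstains otherwise. Abstention can occur even for monotone losses.

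**Example 1 (Refining the grid).** Take $n=19$ and $\alpha=0.1$, so that $b=2$. Let $\ell_i(\lambda)=\mathbf 1\{\lambda\ge i+1\}$ for $i\le3$, and let the other calibration losses vanish. The totals at $\lambda=2,3,4$ are $1,2,3$. The robust-core choice is $2$ on the grid $\{2,4\}$ and $0$ on the finer grid $\{2,3,4\}$. Classical CRC selects $2$ on both.

## 5 End-to-End FDR Control

If the test labels were known, we could use the oracle threshold

$$
\lambda^\star=\max\Big\{\lambda\in\Lambda:\ \sum_{i=1}^{n+1}\ell_i(\lambda)\le b\Big\}. \tag{5}
$$

It treats all $n+1$ runs alike, and Lemma 1 implies that $\widehat\lambda_{\mathrm{core}}$ is either $\lambda^\star$ or $0$. These two facts yield the main result, in which $R_t$ and $\tau_\kappa$ refer to the test run.

**Theorem 1 (Trajectory-level FDR control; HJD, Theorem 5).** *Suppose that $\mathrm{Run}_1,\dots,\mathrm{Run}_{n+1}$ are exchangeable and jointly independent of $\mathcal B^{\mathrm e}$. Then*

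$$
\mathbb E\big[\ell_{n+1}(\widehat\lambda_{\mathrm{core}})\big]\le\alpha .
$$

*Consequently, every stopping time $\tau\le\tau_\kappa(\widehat\lambda_{\mathrm{core}})$ satisfies*

$$
\mathbb E\big[\mathrm{FDP}(R_\tau(\widehat\lambda_{\mathrm{core}}))\big]\le\alpha .
$$

## 6 Conclusions

The calibration step of HJD amounts to finding the largest scale within budget and keeping it only if one further unit of loss would fit. A scale that is kept equals the oracle threshold, which explains why the FDR is controlled without monotonicity.

The closed form concerns the greedy scan with unrestricted completions, which is the rule in HJD's end-to-end theorem. Their abstract framework also permits other set selectors and restricted classes of completions, for which we claim no formula. Example 1 suggests studying whether those variants can avoid needless abstention.

## A Deferred Proofs

### A.1 Proposition 1

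*Proof.* At each grid point above $\mu$, the initial state has $\Theta=b-A(\lambda)<0$, so the frontier is unchanged and the search continues. If $\mu=0$, it returns $0$. Otherwise it reaches $\mu$ with $\Theta=b-A(\mu)\ge0$, and returns $\mu$ if $\Theta\ge1$. If $\Theta<1$, it creates a state with $\sum_iM_i=A(\mu)>b-1$. That state has $\Theta<1$ at every later point, so it stays in the frontier and forces the output $0$. ∎

### A.2 Theorem 1

*Proof.* If $\widehat\lambda_{\mathrm{core}}\ne0$, then Lemma 1 gives $\widehat\lambda_{\mathrm{core}}=\mu$ and $A(\mu)+1\le b$. Since $0\le\ell_{n+1}\le1$, the point $\mu$ satisfies the constraint in (5) and no larger grid point does. Hence $\widehat\lambda_{\mathrm{core}}\in\{0,\lambda^\star\}$.

Swapping $\mathrm{Run}_i$ and $\mathrm{Run}_{n+1}$ preserves the joint law of $\mathcal B^{\mathrm e}$ and the runs. It exchanges $\ell_i$ with $\ell_{n+1}$ and leaves $\lambda^\star$ unchanged. As all losses are nonnegative and vanish at $0$,

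$$
\mathbb E\big[\ell_{n+1}(\widehat\lambda_{\mathrm{core}})\big]
\le\mathbb E\big[\ell_{n+1}(\lambda^\star)\big]
=\frac1{n+1}\,\mathbb E\Big[\sum_{i=1}^{n+1}\ell_i(\lambda^\star)\Big]
\le\frac{b}{n+1}=\alpha .
$$

Finally, (1) gives $\mathrm{FDP}(R_\tau(\widehat\lambda_{\mathrm{core}}))\le\ell_{n+1}(\widehat\lambda_{\mathrm{core}})$ whenever $\tau\le\tau_\kappa(\widehat\lambda_{\mathrm{core}})$, which proves the second claim. ∎
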